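# Reaching Every Generalization of a Clause in Two Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz showed that a clause $C$ subsumes a clause $D$ exactly when some chain of their Learning Operators under Subsumption transforms $D$ into $C$. We give a short proof of this theorem, with the usual infinite supply of variables. The proof treats $C$ as a template and overwrites each of its slots twice, with one formula supplying all the operators. For a clause with $n\geq 1$ variables the chain has length $2n$, which is optimal in the worst case. We deduce the computability of the associated quasi-metric, its bounds, and the characterization of subsumption between programs. For definite programs we also recover the semantic characterization, with interpretations taken over arbitrary domains.

## 1 Introduction

A clausal learner moves through its hypothesis space by applying operators, so it matters which hypotheses those operators can reach. For Plotkin's subsumption order [7], Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [3] introduced the *Learning Operators under Subsumption* (LOS). Their main theorem says that the clauses reachable from $D$ are exactly those that subsume $D$. Each such clause is reached literally, and not merely up to renaming or equivalence.

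The route indicated in [3] starts from a substitution $\theta$ with $C\theta\subseteq D$. It decomposes $\theta$ into single bindings, taking care of the variables shared by its domain and range, and then turns each binding into an operator.

In this paper we keep $C$ fixed and change only the tuple of terms that fills its variables. One LOS can overwrite any entry of this tuple with a variable that does not occur in the tuple. We therefore overwrite all the entries with new variables, and then with the variables of $C$. The argument never composes substitutions and does not depend on how the domain and range of $\theta$ overlap.

Section 3 contains the whole proof and uses no result of [3]. Sections 4 and 5 derive the consequences for the quasi-metric and for programs. Section 6 compares the proof with earlier work.

## 2 Preliminaries

We fix a first-order language with infinitely many variables. A *clause* is a finite set of literals, and $Var(E)$ is the set of variables occurring in $E$. The clause $C$ *subsumes* $D$, written $C\succeq D$, if $C\theta\subseteq D$ for some substitution $\theta$. This relation is reflexive and transitive.

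A *position* is a non-empty sequence of positive integers that addresses a subterm of a literal in the usual way. For instance, $x$ is at position $2{\cdot}1$ in $\neg p(a,f(x))$. We write $Pos(M,t)$ for the set of positions at which the term $t$ occurs in the literal $M$. None of these positions is a proper prefix of another. Hence, for $P\subseteq Pos(M,t)$, we can graft a term $s$ at all the positions of $P$ at once, and we denote the result by $M[P\leftarrow s]$.

## 3 The Operators

We begin with an example. Let $C=\{p(x_1,x_2),\,p(x_2,x_1)\}$ and $D=\{p(f(x_1),f(x_1)),\,q(a)\}$. Filling both variables of $C$ with $f(x_1)$ gives a subset of $D$. Now change the filling one entry at a time:

| Filling | Clause |
|---|---|
| $(f(x_1),f(x_1))$ | $\{p(f(x_1),f(x_1))\}\subseteq D$ |
| $(z_1,f(x_1))$ | $\{p(z_1,f(x_1)),\ p(f(x_1),z_1)\}$ |
| $(z_1,z_2)$ | $\{p(z_1,z_2),\ p(z_2,z_1)\}$ |
| $(x_1,z_2)$ | $\{p(x_1,z_2),\ p(z_2,x_1)\}$ |
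| $(x_1,x_2)$ | $C$ |

Each change will be one operator, and the first will also discard $q(a)$. The following definition combines Definitions 1–3 of [3].

**Definition 1.** Let $y$ be a variable, and let $\Delta$ map each literal to a set of sets of positions. The pair $\{\Delta/y\}$ is a *LOS* if there is a term $t$ such that, for every literal $M$ and every $P\in\Delta(M)$,

$$P\subseteq Pos(M,t)\qquad\text{and}\qquad y\notin Var(M).$$

It acts on clauses by

$$D\{\Delta/y\}=\{\,M[P\leftarrow y] : M\in D,\ P\in\Delta(M)\,\}.$$

We write $D\to E$ if $E=D\{\Delta/y\}$ for some LOS. A *chain* of length $k\ge 0$ from $D$ to $C$ is a sequence of $k$ such steps that starts at $D$ and ends at $C$.

**Proposition 1.** *If $D\to E$, then $E\succeq D$.*

*Proof.* In the notation of Definition 1, $y$ occurs in $M[P\leftarrow y]$ only at the positions of $P$, where $M$ has $t$. Substituting $t$ for $y$ therefore gives back $M\in D$. ∎

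For the converse, fix a clause $C$ and distinct variables $x_1,\dots,x_n$, with $n\geq1$, that include all the variables of $C$. Given a tuple of terms $u=(u_1,\dots,u_n)$ and a literal $L\in C$, let $L(u)$ be $L$ with every $x_j$ simultaneously replaced by $u_j$. Put $C(u)=\{L(u):L\in C\}$.

**Lemma 1.** *Let $u'$ be obtained from $u$ by overwriting the $i$-th entry with a variable $y$ that does not occur in $u$. If $C(u)\subseteq D$, then $D\to C(u')$.*

*Proof.* For every literal $M$, put

$$\Delta(M)=\{\,Pos(L,x_i) : L\in C,\ L(u)=M\,\}.$$

For $L\in C$, the literal $L(u)$ has $u_i$ at each position of $Pos(L,x_i)$. It does not contain $y$, because all its variables come from $u$. So $\{\Delta/y\}$ is a LOS, with $t=u_i$. Grafting $y$ at those positions turns $L(u)$ into $L(u')$. Since every $L(u)$ belongs to $D$, we get $D\{\Delta/y\}=C(u')$. ∎

**Theorem 1** ([3, Proposition 1 and Theorem 1]). *For all clauses $C$ and $D$, $C\succeq D$ if and only if there is a chain of LOS from $D$ to $C$.*

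*Proof.* A chain gives $C\succeq D$ by Proposition 1. Conversely, $C\succeq D$ means that $C(t_1,\dots,t_n)\subseteq D$ for some terms $t_j$. Take distinct variables $z_1,\dots,z_n$ that occur in no $t_j$ and differ from every $x_j$. Overwrite the entries from left to right, twice:

$$(t_1,\dots,t_n),\ \ (z_1,t_2,\dots,t_n),\ \dots,\ (z_1,\dots,z_n),\ \ (x_1,z_2,\dots,z_n),\ \dots,\ (x_1,\dots,x_n).$$

Each of the $2n$ moves writes a variable that is absent from the current tuple. Apply Lemma 1 to $D$ for the first move, and to the current clause $C(u)$ for each later one. The resulting chain ends at $C(x_1,\dots,x_n)=C$. ∎

The proof covers the empty clause, ground clauses, and substitutions that identify literals. In the example, two literals are identified, and the first operator separates them because $\Delta(p(f(x_1),f(x_1)))=\{\{1\},\{2\}\}$.

## 4 The Quasi-metric

The length of the chain just constructed controls the distance studied in [3].

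**Definition 2.** Let $dc(D,C)$ be the least length of a chain from $D$ to $C$, or $+\infty$ if there is no such chain.

By Theorem 1, $dc(D,C)$ is finite exactly when $C\succeq D$, so this agrees with Definition 4 of [3].

**Theorem 2** ([3, Theorem 2]). *The mapping $dc$ is a computable quasi-metric.*

*Proof.* We have $dc(D,C)=0$ if and only if $D=C$, and concatenating chains gives the triangle inequality.

Let $n=\max\{1,|Var(C)|\}$. By the proof of Theorem 1, it suffices to inspect chains of length at most $2n$. Fix a set $Z$ of $2n$ variables outside $C$ and $D$. Permutations of the variables send chains to chains, so we may assume that every grafted variable lies in $Var(C)\cup Var(D)\cup Z$.

For a given clause $E$ and variable $y$, the clauses $E\{\Delta/y\}$ can be listed. Indeed, we may take $\Delta$ to be empty outside $E$, which leaves finitely many candidates, and each can be checked against Definition 1. Thus a finite search computes $dc(D,C)$. ∎

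**Theorem 3.** *If $C\succeq D$ and $C\not\subseteq D$, then*

$$|Var(C)\setminus Var(D)|\ \le\ dc(D,C)\ \le\ |Var(C)|+|Var(C)\cap Var(D)|.$$

*Proof.* A step introduces at most one variable, which gives the lower bound.

The hypotheses imply that $C$ is not ground, so we may take $x_1,\dots,x_n$ to be exactly its variables. The terms $t_j$ in the proof of Theorem 1 then contain only variables of $D$. Whenever $x_i\notin Var(D)$, write $x_i$ instead of $z_i$ in the first pass, and skip that entry in the second. Every move still writes a variable absent from the current tuple, and the second pass now has $|Var(C)\cap Var(D)|$ moves. ∎

This implies the upper bound $\min\{2|Var(C)|,\ |Var(C)|+|Var(D)|\}$ of [3, Theorem 3]. An example with two variables is given there to show sharpness. The next result shows that two full passes can be necessary for every $n$.

**Proposition 2.** *If $C=\{p(x_1,\dots,x_n)\}$ and $D=\{p(f(x_1),\dots,f(x_n))\}$, then $dc(D,C)=2n$.*

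*Proof.* The proof of Theorem 1 gives a chain of length $2n$. Given any chain of length $k$, trace the literal of $C$ back to that of $D$. This yields literals $M_0\in D,\ M_1,\dots,M_k\in C$, with $M_j=M_{j-1}[P_j\leftarrow y_j]$ as in Definition 1.

By the proof of Proposition 1, $M_0$ is an instance of $M_{j-1}$. Hence $M_0$ has one and the same term at all the positions of $P_j$, and so $P_j$ meets at most one of the $n$ sets $\{i,\ i{\cdot}1\}$.

Now fix $i$. The last step that changes the $i$-th argument grafts $x_i$ at position $i$. The variable $x_i$ must be absent from the literal just before that step, so an earlier step grafts at $i$ or at $i{\cdot}1$. Thus each of the $n$ sets is met by at least two steps, and $k\geq 2n$. ∎

## 5 Programs

A *program* is a non-empty finite set of non-empty clauses. We write $P\succeq Q$ if every clause of the program $Q$ is subsumed by some clause of the program $P$.

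**Definition 3.** A *composed LOS* is a finite set $\Theta$ of LOS. It is applied to $Q$ by choosing, for each clause of $Q$, a member of $\Theta$ that sends it to a non-empty clause, and collecting the results. Let $dp(P,Q)$ be the least number of such steps that take $Q$ to a subset of $P$, or $+\infty$ if this is impossible.

**Theorem 4.** *For all programs $P$ and $Q$,*

$$dp(P,Q)=\max_{D\in Q}\ \min_{C\in P}\ dc(D,C).$$

*Proof.* Put $r(D)=\min_{C\in P}dc(D,C)$. If $k$ steps take $Q$ into $P$, then following any $D\in Q$ through them shows that $r(D)\le k$.

Conversely, suppose that $r(D)\le k$ for all $D\in Q$. We show by induction on $k$ that $k$ steps suffice. If $k=0$, then $Q\subseteq P$. If $k\geq1$, choose for each $D\in Q$ a step $D\to D'$ with $r(D')\le k-1$, as follows.

- If $D\notin P$, take the first step of a shortest chain from $D$ to a member of $P$.
- If $D\in P$, take $y\notin Var(D)$, and let $\Delta$ be $\{\emptyset\}$ on the literals of $D$ and $\emptyset$ elsewhere. Then $D'=D$.

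Each $D'$ is subsumed by a clause of $P$, so it is non-empty. The chosen operators therefore form a composed LOS applicable to $Q$, and the induction hypothesis applies to the resulting program. ∎

This is Theorem 7 of [3], with the arguments of $dc$ in the order that its definition requires.

A program is *definite* if each clause has exactly one positive literal, its *head*. The atoms of the negative literals form its *body*. An *interpretation* $I$ consists of a non-empty domain, functions on it for the function symbols, and a set of true facts $p(d_1,\dots,d_m)$. The set $T_P(I)$ consists of the values of the heads of clauses of $P$ under the valuations that make their bodies true.

**Theorem 5** ([3, Theorem 6]). *For programs $P$ and $Q$, the following are equivalent:*

1. $P\succeq Q$.
2. *Finitely many composed LOS take $Q$ to a subset of $P$.*
3. $dp(P,Q)<+\infty$.

*If $P$ and $Q$ are definite, these are also equivalent to:*

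4. $T_Q(I)\subseteq T_P(I)$ *for every interpretation $I$, over any domain.*

*Proof.* Statements 2 and 3 are equivalent by definition, and 1 and 3 are equivalent by Theorems 1 and 4.

Assume 1, and let the valuation $v$ make the body of $D\in Q$ true. Choose $C\in P$ and $\theta$ with $C\theta\subseteq D$. The valuation $x\mapsto v(x\theta)$ makes the body of $C$ true and gives its head the value that $v$ gives the head of $D$. This proves 4.

Assume 4, and let $D\in Q$. Take as domain the set of all terms, with the function symbols acting syntactically, and let the true facts of $I$ be the body atoms of $D$. The identity valuation puts the head of $D$ in $T_Q(I)$, hence in $T_P(I)$. A valuation of a clause in this domain is a substitution, so $C\theta\subseteq D$ for some $C\in P$ and some $\theta$. This proves 1. ∎

The range of $I$ is left implicit in [3], and it matters. If the language has infinitely many constants, Herbrand interpretations suffice: in the last paragraph, replace the variables of $D$ by distinct constants absent from $P$ and $D$, and restore them at the end. They do not suffice in general. If the only function symbols are $0$ and $s$, then $P=\{p(0)\leftarrow,\ p(s(x))\leftarrow\}$ and $Q=\{p(x)\leftarrow\}$ have the same operator on Herbrand interpretations, although $P\not\succeq Q$.

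## 6 Related Work

The operators, the two distances and the characterization theorems are due to the authors of [3]. That paper states its Theorem 1 without a written proof and illustrates it by decomposing a substitution. Its outline for Theorem 3 uses a decomposition into $|\theta|+|Ran(\theta)\cap Dom(\theta)|$ bindings, and its Figure 2 gives a non-deterministic procedure for producing decompositions. It also refers to the thesis [2], which we have not seen. Our comparison is therefore with the argument indicated in [3].

Written out, that argument has to construct a decomposition, check that it agrees with $\theta$ on $C$, and show that each binding can be undone by a LOS. When $\theta$ is empty, it also needs a separate step for a proper inclusion. Lemma 1 and the list of tuples replace all of this. Our chain, read backwards, does yield a decomposition of $\theta$ on the variables of $C$, but the proof never has to verify one.

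Passing through fresh variables is an old device, and we claim no credit for it. It is the standard way to sequentialize a parallel assignment with temporaries; see Rideau, Serpette and Leroy [9]. Crabbé [1] studies the reduction of simultaneous to simple substitution axiomatically. Moving through the generality order by elementary substitutions goes back to Reynolds [8] and underlies the refinement operators studied by Laird [5] and by van der Laag and Nienhuys-Cheng [4]. The link between subsumption and $T_P$ is due to Maher [6], and our proof of it is the usual one, which regards the body of a clause as an interpretation.

## 7 Conclusions

The completeness of the LOS follows from one observation: an operator can overwrite a slot of a fixed template with a variable not currently in use. Two passes over the slots reach any subsuming clause, and for some pairs of clauses no shorter chain exists. The same construction bounds $dc$ and makes it computable. Our algorithm for $dc$ is an exhaustive search, and we make no claim that it is as efficient as the procedure proposed in [3].
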